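# Covariate tails and the cost of many stages in estimating optimal dynamic treatment regimens with correct Q-function models

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented outcome-weighted learning uses regression models for Q-functions to recover information from patients who leave the optimal regimen. We determine, up to polynomial factors, how much any method can recover when these models are correct. We consider a $K$-stage trial of $n$ patients with two equally randomized treatments per stage, subexponential rewards and unrestricted transitions. For model classes satisfying dimension and moment conditions, the minimax regret equals a convex-order modulus of the marginal covariate laws, up to factors polynomial in $K$, $\log n$ and the model constants. A backward method that balances residuals over subgroups attains this rate without knowing the covariate laws. For linear models with a common rotation-invariant log-concave covariate law, the rate is $\min\{1,(N_K/n)^{1/2}\}$, where $N_K$ solves one integral equation in the covariate tail. The cost $N_K$ has order $K^{(d+1)/2}$ for the uniform law on a $d$-dimensional ball and order $K^{1/4}\exp\sqrt{K\log4}$ for the normal law. For the uniform law on a cube, the cost has order $K^d$. By contrast, augmented weights and least squares Q-learning can have variance exponential in $K$ with a single uniform covariate.

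**Keywords:** convex order; dynamic treatment regimen; minimax regret; outcome-weighted learning; Q-learning; SMARTs

## 1 | INTRODUCTION

The care of a chronic disease involves many decisions, each made in light of the patient's course so far. A dynamic treatment regimen (DTR) gives a rule for every decision, and a sequential multiple assignment randomized trial (SMART) supplies data for estimating the best regimen [1]. The early decisions are difficult because they must be judged by the outcome under optimal later treatment, which few patients in a long trial receive.

Q-learning predicts this outcome by regression [2]. Backward outcome-weighted learning (OWL) keeps only the patients whose later treatments were optimal [3]. Liu et al [4] proposed augmented outcome-weighted learning (AOL), which brings the other patients back through regression predictions. Their motivation was the information lost as the number of stages $K$ grows. However, augmented weights can still have variance exponential in $K$ [5], and repeated regression can amplify errors exponentially [6]. This leaves a basic question. If the regression models are correct, how much of the loss is unavoidable?

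Work in reinforcement learning gives partial answers. Correct models do not by themselves guarantee polynomial sample sizes [6–9]. Polynomial bounds are known under restrictions on the transitions [10], or under overlap together with linear Q-functions for every regimen [11]. For evaluating one given regimen, error bounds have been expressed through the dynamics of the features [12,13] or of aggregated states [8]. The last of these, by Jia et al, is the closest general characterization to ours. Piecewise constant fits avoid amplification when every cell is well sampled [14,15], at the price of a nonparametric rate in $n$. Square roots of the horizon have appeared in the exponents of lower bounds for planning [16]. To our knowledge, the available root-$n$ regret bounds for a SMART with linear optimal Q-functions and unrestricted transitions are exponential in $K$.

We show that the worst-case loss is governed by the tails of the covariates. Throughout, randomization is equal, the Q-function models are correct, and the dimension and moment conditions of Section 2.1 hold. Upper and lower bounds match up to factors polynomial in $K$, $\log n$ and the constants in those conditions.

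This work makes three contributions. First, we characterize the minimax regret for every such model and every admissible sequence of marginal covariate laws. Second, we give one method that attains this regret for all these laws. It uses only consecutive stages and no probability weights, whereas the lower bound allows whole trajectories and known transitions. Third, for linear models with a common rotation-invariant log-concave covariate law, we reduce the answer to the equation

$$\int_0^{\log N_K}h(t)\,dt=K\log4 .$$

Here $h$ measures how fast the covariate tail falls, and $n/N_K$ acts as the effective sample size. The cost $N_K$ can be polynomial in $K$, or $\log N_K$ can have order $K^\gamma$ for any $\gamma\in(0,1/2]$.

Section 2 presents the method and the theorems. Section 3 evaluates the cost in examples, and Section 4 discusses limitations. The proofs are in the supplementary material.

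## 2 | METHODOLOGIES

### 2.1 | Dynamic treatment regimens and Q-function models

At stage $k=1,\dots,K$, let $H_k$ be the history, $A_k\in\{-1,1\}$ the treatment and $R_k$ the reward, with $P(A_k=1\mid H_k)=1/2$. The covariate vector $X_k\in\mathbb R^d$ is a known function of $H_k$. We observe $n\ge3$ independent patients. A regimen $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$ has value $\mathcal V(\mathcal D)=E_{\mathcal D}\sum_kR_k$. Set $V_{K+1}=0$ and

$$Q_k(H_k,a)=E\{R_k+V_{k+1}(H_{k+1})\mid H_k,A_k=a\},\qquad V_k=\max_aQ_k(\cdot,a).$$

Telescoping gives the regret relative to the optimal regimen $\mathcal D^*$:

$$\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D)=\sum_{k=1}^KE_{\mathcal D}\{V_k(H_k)-Q_k(H_k,\mathcal D_k(H_k))\}.\tag{1}$$

Write $\|Y\|_\psi=\inf\{s>0:Ee^{|Y|/s}\le2\}$. Fix laws $P_1,\dots,P_K$ on $\mathbb R^d$, called the *design*, and a class $\mathcal F$ of regression functions with envelope $F=\sup_{f\in\mathcal F}|f|$. We assume the usual measurability of suprema and two conditions.

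**(C1)** The class $\mathcal F$ contains the constants in $[-1,1]$ and is closed under multiplication by numbers in $[0,1]$. The sets $\{x:f(x)-g(x)>t\}$, for $f,g\in\mathcal F$ and $t\in\mathbb R$, have Vapnik–Chervonenkis (VC) dimension at most $v$.

**(C2)** Under each $P_k$, we have $\|F\|_\psi\le B$, and $\|g\|_\psi\le B^2E|g|$ for all $g=f_1-f_2-f_3+f_4$ with $f_i\in\mathcal F$.

These conditions force $B\ge1$. The main case is the *linear model* $\mathcal F=\{\theta^T(1,x):\|\theta\|\le1\}$. For this model, we choose $B$ so that $\|F\|_\psi\le B$ and $E|\theta^T(1,X_k)|\ge\|\theta\|/B$ for all $\theta$ and $k$. Both conditions then hold with $v=d+1$. Such a $B$ exists whenever each $P_k$ has an exponential moment and is not supported on a hyperplane.

Let $\mathcal P$ be the set of trials in which, for every $k$ and $a$,

$$X_k\sim P_k,\qquad \|R_k\|_\psi\le8B,\qquad Q_k(H_k,a)=f_{ka}(X_k)\ \text{ for some }f_{ka}\in\mathcal F .$$

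No Markov property is assumed. We regard $Q_k$ as a function of $(X_k,a)$. The minimax regret is

$$\mathcal R_n=\inf_{\widehat{\mathcal D}}\ \sup_{\mathcal P}\ E\{\mathcal V(\mathcal D^*)-\mathcal V(\widehat{\mathcal D})\}.$$

Let $\mathcal Q$ be the set of functions $q(x,a)$ with $q(\cdot,1),q(\cdot,-1)\in\mathcal F$, and put $\bar q(x)=\max_aq(x,a)$. Throughout, $\ell=\log(nKB)$, and $c,C$ are positive absolute constants that may change between lines.

### 2.2 | Information loss in weighting and least squares

Let $X_1$ be uniform on $[-1,1]$, and set

$$X_{k+1}=\begin{cases}\{X_k+\operatorname{sign}(X_k)\}/2,&A_k=1,\\ X_k/2,&A_k=-1.\end{cases}$$

Every $X_k$ is then uniform. Let $R_k=\epsilon_k-I(A_k=-1)$ with independent standard normal errors. The linear model is correct, with $Q_k(x,1)=0$ and $Q_k(x,-1)=-1$.

The first-stage pseudo-outcome of AOL multiplies $\epsilon_K$ by $2^{K-1}$ on an event of probability $2^{1-K}$. Its variance is therefore at least $2^{K-1}$ for any fixed later rules and augmentation functions.

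In the arm $A_k=1$, the population least squares slope of $X_{k+1}$ on $X_k$ is $5/4$. For fixed $K$ and $n\to\infty$, Q-learning therefore multiplies a slope error by $5/4$ at each backward step. Its first-stage slope has asymptotic variance at least $6(25/16)^{K-1}/n$.

Yet an error $\beta X_{k+1}$ never exceeds $|\beta|$ in size. The fitted line overshoots at the ends of the range, where its residuals are systematically wrong. This suggests checking residuals in subgroups, especially extreme ones.

### 2.3 | Residual-balanced learning

Residual-balanced learning (RBL) has three steps. We set $q_{K+1}=0$.

*Step 1.* For candidates $q_k,q_{k+1}\in\mathcal Q$, form the residuals

$$e_{ik}=R_{ik}+\bar q_{k+1}(X_{i,k+1})-q_k(X_{ik},A_{ik}).$$

*Step 2.* Compute their largest standardized subgroup sum,

$$L_k(q_k,q_{k+1})=\max_S\frac{|\sum_{i\in S}e_{ik}|}{\sqrt{n|S|}}.$$

Here $S$ ranges over the nonempty sets $\{i:(q'-q)(X_{ik},A_{ik})>t\}$ with $q,q'\in\mathcal Q$ and $t\in\mathbb R$.

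*Step 3.* Find $\hat q_1,\dots,\hat q_K$ that minimize $\max_kL_k(q_k,q_{k+1})$ to within $n^{-1/2}$. Let $\widehat{\mathcal D}_k$ choose a treatment maximizing $\hat q_k(X_k,a)$.

Step 3 is a backward induction, with $W_{K+1}=0$ and $W_k(q)=\inf_{q'}\max\{L_k(q,q'),W_{k+1}(q')\}$. For the linear model, a coefficient grid of mesh $1/(2m\sqrt n)$ suffices, where $m=\max_{i,k}\|(1,X_{ik})\|$. The running time is then $K(nm)^{O(d)}$.

*Remark 1.* Checking residuals on level sets of candidate functions is an idea of Xie and Jiang [10]. Standardized families of residual tests appear in Zanette and Wainwright [17] and, for regression, in Davies and Kovac [18]. Our contribution is to identify what such checks control and to prove that no method does substantially better.

*Remark 2.* The robustness of AOL can be retained by a standard pretest. Fit both methods on half of the data, and estimate their difference in value on the other half by inverse probability weighting. By Bernstein's inequality, the error is at most $\eta_n=C2^KBK\ell/\sqrt n$ with probability at least $1-1/(nK^2)$. Choose AOL only if its estimated advantage exceeds $\eta_n$. On that event, the chosen regimen is at least as good as RBL and at most $2\eta_n$ worse than AOL, whether or not the models are correct.

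### 2.4 | A measure of error propagation

For an integrable variable $Y$ with nonincreasing quantile function $Y^*$, define

$$J_p(Y)=\int_0^pY^*(u)\,du .$$

Thus $J_p(Y)/p$ is the mean of the top fraction $p$ of $Y$. Write $Y\preceq_\delta Z$ if, for all $p\in[0,1]$,

$$J_p(Y)\le J_p(Z)+\delta\sqrt p\quad\text{and}\quad J_p(-Y)\le J_p(-Z)+\delta\sqrt p .\tag{2}$$

When $\delta=0$, this is the convex order. With $\delta=n^{-1/2}$, the extra term reflects the sampling error in a subgroup of $np$ patients.

For pairs $q_j,q_j'\in\mathcal Q$, $j=k,\dots,K$, put

$$\Delta_j=(q_j'-q_j)(X_j,A_j),\qquad Z_j=(\bar q_j'-\bar q_j)(X_j),\qquad Z_{K+1}=0.$$

Call these pairs a *$\delta$-chain from stage $k$* if $\Delta_j\preceq_\delta Z_{j+1}$ for $j=k,\dots,K$. Define

$$\omega(\delta)=\sup E|\Delta_k-E\Delta_k|,$$

where the supremum is over all $k$ and all $\delta$-chains from stage $k$. This is a modulus of continuity in the spirit of Donoho and Liu [19]. It depends only on $\mathcal F$ and the marginal laws $P_1,\dots,P_K$.

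### 2.5 | Summary of theoretical results

**Theorem 1.** *Under (C1) and (C2), for all $K\ge1$ and $n\ge3$,*

$$\frac{c}{B\sqrt{K\ell}}\ \omega(n^{-1/2})\ \le\ \mathcal R_n\ \le\ CB^3K^2\sqrt{v\ell^3}\ \omega(n^{-1/2}).$$

*RBL attains the upper bound. The lower bound holds even for Markov covariates whose transition kernels are given to the analyst.*

To evaluate the modulus, let $\xi$ have a symmetric log-concave density, and put $S(x)=P(|\xi|>x)$. Let $x(t)$ solve $S(x)=e^{-t}$. Define the *tail elasticity* $h$ and the *cost* $N_K$ by

$$h(t)=-\frac{xS'(x)}{S(x)}\bigg|_{x=x(t)},\qquad\int_0^{\log N_K}h(t)\,dt=K\log4.\tag{3}$$

**Theorem 2.** *Consider the linear model. Suppose that $P_1=\dots=P_K$ has a rotation-invariant log-concave density, and define $N_K$ by (3) with $\xi$ its first coordinate. Then*

$$\frac c{B^3}\min\left\{\frac1{K\sqrt\ell}\sqrt{\frac{N_K}n},\ \frac1\ell\right\}\ \le\ \mathcal R_n\ \le\ CB^3K^3\sqrt{d\ell^3}\,\min\left\{\sqrt{\frac{N_K}n},\ 1\right\}.$$

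*RBL attains the upper bound.*

**Theorem 3.** *Consider the linear model. Suppose that $P_1=\dots=P_K$ is supported on a convex body in $\mathbb R^d$, on which its density is bounded above and away from zero. Then the expected regret of RBL is at most*

$$C'K^3\ell^{3/2}\sqrt{K^d/n}$$

*uniformly over $\mathcal P$. For the uniform law on $[-1,1]^d$,*

$$\mathcal R_n\ge c'\min\left\{\frac1{K\sqrt\ell}\sqrt{\frac{K^d}n},\ \frac1\ell\right\}.$$

*The constants $c',C'>0$ depend only on the covariate law and $B$.*

The reasoning behind these results is as follows. If two sequences of Q-functions both fit the data, their difference at one stage is nearly an average of their value differences at the next. This gives (2). Conversely, an approximate form of Strassen's theorem [20] turns any chain into two trials that are hard to distinguish.

Equation (3) has a similar explanation. A treatment can select at most the outer half of a tail. At tail probability $e^{-t}$, that selection enlarges an error by a factor of about $2^{1/h(t)}$. An error of size $e^{t/2}/\sqrt n$ can be detected at about this depth. Raising $t$ by $dt$ therefore takes about $h(t)\,dt/\log4$ stages.

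## 3 | EXAMPLES

Table 1 evaluates the cost for fixed $d$ as $K\to\infty$.

**TABLE 1.** Cost of $K$ stages in the linear model with a common covariate law

| Covariate law | $h(t)$ as $t\to\infty$ | Cost |
|---|---|---|
| Uniform on the unit ball | $\asymp e^{2t/(d+1)}$ | $N_K\asymp K^{(d+1)/2}$ |
| Uniform on the cube (Theorem 3) | $\asymp e^{t/d}$ along a diagonal | $N_K\asymp K^d$ |
| Density $\propto\exp\{-(1-\lVert x\rVert)^{-s}\}$ on the unit ball, $s>0$ | $\sim st^{1+1/s}$ | $\log N_K\asymp K^{s/(2s+1)}$ |
| Standard normal | $2t-\log t+O(1)$ | $N_K\asymp K^{1/4}\exp\sqrt{K\log4}$ |
| Density $\propto\exp(-\lVert x\rVert^r)$, $r\ge1$ | $\sim rt$ | $\log N_K\sim\sqrt{(2/r)K\log4}$ |

For the ball, $\xi$ has density proportional to $(1-x^2)^{(d-1)/2}$. For the normal law, Mills' ratio gives $t=x^2/2+\log x+O(1)$ and $h=x^2+O(1)$. In the third and fifth rows, $-\log S(x)$ is asymptotic to $(1-x)^{-s}$ and $x^r$, respectively. These relations may be differentiated because $-\log S$ is convex. Integration in (3) gives the last column.

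Two conclusions follow. With a bounded, nonvanishing density on a convex body, root-$n$ regret is attainable at polynomial cost in $K$. The degree of that polynomial must grow with the number of covariates for the ball and the cube, even though the model is linear. With normal covariates, no method has polynomial cost, even when $d=1$. The leading term of $\log N_K$ is then $\sqrt{K\log 4}$ in every dimension.

## 4 | DISCUSSION

Liu et al [4] used regression to recover the information that backward weighting discards. Under correct models and the conditions of Section 2.1, Theorem 1 gives the limit of such recovery up to polynomial factors. For the designs in Theorems 2 and 3, the exponential loss can be avoided. What remains depends on the covariate tails. The uniform and normal laws can have the same covariance matrix, yet one has polynomial cost and the other does not.

The results have several limits. The polynomial gaps are too wide to give sample size formulas for trials with two or three stages. The lower bounds use unfavorable transitions, and a particular trial may be much easier. The search in RBL is exponential in $d$, and we have not studied it numerically. It remains open whether the same regret can be attained in time polynomial in $d$.

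## SUPPLEMENTARY MATERIAL

### A.1 | Elementary facts

The quantity $J_p(Y)$ is concave in $p$. It is the maximum of $E(gY)$ over random variables $0\le g\le1$ with $Eg=p$. Hence

$$|J_p(Y)-J_p(Z)|\le\sqrt p\,\|Y-Z\|_2.\tag{A1}$$

The quantile representation also gives

$$J_p(Y)=\int_{\mathbb R}\big[\min\{p,P(Y>t)\}-pI(t<0)\big]dt,\tag{A2}$$

$$J_p(|Y|)=\max_{r,s\ge0,\ r+s=p}\{J_r(Y)+J_s(-Y)\}.\tag{A3}$$

Multiplying a $\delta$-chain by $\lambda\in[0,1]$ gives a $\lambda\delta$-chain. Also, $q_K=0$ and $q_K'=a\min(\delta,1)$ form a $\delta$-chain from stage $K$. Thus

$$\omega(\lambda\delta)\ge\lambda\omega(\delta),\qquad\omega(\delta)\ge\min(\delta,1).\tag{A4}$$

Under any regimen, the law of $H_k$ has density at most $2^{k-1}$ with respect to its trial law. Jensen's inequality therefore gives

$$E_{\mathcal D}|g(X_k)|\le\|g\|_\psi\log E_{\mathcal D}e^{|g(X_k)|/\|g\|_\psi}\le k\|g\|_\psi.\tag{A5}$$

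By (1), every regimen has regret at most $2BK^2$.

### A.2 | Upper bound in Theorem 1

Let $\mathbb P_n$ be the empirical law and $\hat J_p$ the empirical version of $J_p$. Put $M=C_1B\ell$ for a large absolute constant $C_1$.

**Step 1: the true residuals are balanced.** The true residual $e_k$ satisfies $E(e_k\mid X_k,A_k)=0$ and $\|e_k\|_\psi\le10B$. Outside an event of probability $C/(nK^2)$, all sample values of $|e_k|$ and $2F(X_k)$ are at most $M$.

Let $b_{ik}=E\{e_{ik}I(|e_{ik}|\le M)\mid X_{ik},A_{ik}\}$. Then

$$E|b_{ik}|\le E\{|e_k|I(|e_k|>M)\}\le CB(nK)^{-5}.$$

By Markov's inequality, $\sum_i|b_{ik}|\le B$ for all $k$, outside an event of probability $C/(nK^2)$.

Fix $k$ and condition on all $(X_{ik},A_{ik})$. By Sauer's lemma, there are at most $(n+1)^{2v}$ subgroups $S$. Apply Hoeffding's inequality to the centered truncated residuals, and take a union bound over $S$ and $k$. Outside a further event of probability $C/(nK^2)$, every such subgroup sum is at most $CM\sqrt{|S|v\ell}$ in absolute value. Consequently

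$$\max_kL_k(Q_k,Q_{k+1})\le\delta_0:=CB\sqrt{v\ell^3/n}.$$

**Step 2: the errors form an empirical chain.** Define $\Delta_k$ and $Z_k$ from the pairs $(Q_k,\hat q_k)$. The fitted and true residuals differ by $Z_{k+1}-\Delta_k$. The fitted criterion is at most $\delta_0+n^{-1/2}\le2\delta_0$. Hence, for $S=\{\Delta_k>t\}$ and $p=\mathbb P_nS$,

$$\hat J_p(\Delta_k)=\mathbb P_n(\Delta_kI_S)\le\mathbb P_n(Z_{k+1}I_S)+3\delta_0\sqrt p\le\hat J_p(Z_{k+1})+3\delta_0\sqrt p .$$

Between consecutive values of $\mathbb P_nS$, the left side is linear in $p$ and the right side is concave. The inequality therefore holds for all $p$. The same argument applies to $-\Delta_k$.

**Step 3: passage to the population.** We use the VC relative deviation inequalities [21, Theorem 5.1]. For a class of sets with growth function $\mathsf G$, each of the bounds

$$PG-\mathbb P_nG\le\eta\sqrt{PG},\qquad\mathbb P_nG-PG\le\eta\sqrt{\mathbb P_nG}$$

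holds for all sets $G$ in the class with probability at least $1-\alpha$, where $\eta=2\sqrt{\log\{4\mathsf G(2n)/\alpha\}/n}$. Together they give $|\sqrt{PG}-\sqrt{\mathbb P_nG}|\le\eta$.

Apply this to the upper level sets of all possible $\pm\Delta_k$ and $\pm Z_k$. Since

$$\{\bar q'-\bar q>t\}=\bigcup_a\bigcap_{a'}\{q'(\cdot,a)-q(\cdot,a')>t\},$$

the relevant growth functions are at most $(2n+1)^{4v}$. Taking $\alpha=(nK)^{-3}$ gives $\eta\le C\sqrt{v\ell/n}$.

Let $Y$ be any of these variables, and compare (A2) with its empirical version. For $|t|\le M$, the integrands differ by at most $2\eta\sqrt p$. For $|t|>M$, the empirical integrand vanishes, and the population integrand has absolute value at most

$$\min\{p,P(|Y|\ge|t|)\}\le\sqrt{2p}\,e^{-|t|/(4B)}.$$

Thus $|\hat J_p(Y)-J_p(Y)|\le C\delta_0\sqrt p$. With probability at least $1-C/(nK^2)$, the pairs $(Q_k,\hat q_k)$ therefore form a $\delta_+$-chain from every stage, where $\delta_+=C\delta_0$.

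**Step 4: regret.** Let $g_k=(\hat q_k-Q_k)(\cdot,1)-(\hat q_k-Q_k)(\cdot,-1)$. On the event just obtained,

$$E|g_k(X_k)|\le2E|\Delta_k-E\Delta_k|\le2\omega(\delta_+).$$

The $k$th integrand in (1) is at most $|g_k(X_k)|$. By (C2) and (A5), the regret is at most $2B^2K^2\omega(\delta_+)$. The exceptional event contributes at most $CB/n$ to the expected regret.

By (A4), $\omega(\delta_+)\le\delta_+\sqrt n\,\omega(n^{-1/2})$ and $1/n\le\omega(n^{-1/2})$. This proves the upper bound. ∎

### A.3 | Lower bound in Theorem 1

The first lemma is a quantitative form of Strassen's martingale coupling theorem [20]. Related duality arguments are used in weak optimal transport [22].

**Lemma A.1.** *Let $U,U'$ be random vectors with given laws. Let $Y$ be a function of $U$ and $Z$ a function of $U'$, with $\|Y\|_\psi,\|Z\|_\psi\le2B$. If $Y\preceq_\delta Z$ and $0<\delta\le1$, then some coupling of $U$ and $U'$ satisfies*

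$$\|Y-E(Z\mid U)\|_2\le C\delta\sqrt{\log(eB/\delta)}.$$

*Proof.* As the coupling varies, the functions $E(Z\mid U)$ form a convex set $\mathcal C$ in $L^2$ of the law of $U$. Separation in Hilbert space gives

$$\operatorname{dist}(Y,\mathcal C)=\sup_{\|g\|_2\le1}\ \inf_{m\in\mathcal C}E\{g(Y-m)\}.$$

For a given $g$, choose a coupling under which $g(U)$ and $Z$ are comonotone. Then $E(gZ)=\int_0^1g^*Z^*$, while the rearrangement inequality gives $E(gY)\le\int_0^1g^*Y^*$. It suffices to bound $\int_0^1g^*(Y^*-Z^*)$.

Put $p_s=P(g>s)$. The positive part of $g^*$ contributes

$$\int_0^\infty\{J_{p_s}(Y)-J_{p_s}(Z)\}\,ds.$$

The integrand is at most $\delta\sqrt{p_s}$ by assumption. It is also at most $CBp_s^{3/4}$ by Hölder's inequality. Moreover, $p_s\le s^{-2}$ and $\int_0^\infty sp_s\,ds\le1$.

Split the integral at $1$ and at $s_0=(B/\delta)^2$. The first part is at most $\delta$. The second is at most $\delta\sqrt{\log s_0}$ by the Cauchy–Schwarz inequality. The third is at most $CBs_0^{-1/2}=C\delta$.

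The negative part of $g^*$ is handled by the second inequality in (2). Finally, choose an element of $\mathcal C$ whose distance from $Y$ is within $\delta$ of the infimum. ∎

Now set $\delta_-=c_0/\sqrt{nK\ell}$ for a small absolute constant $c_0$. Take any $\delta_-$-chain from any stage $k$.

**Step 1: make the optimal decisions disagree.** Let $\mu+\kappa$ and $\mu-\kappa$ be the means of the upper and lower halves of $\Delta_k$. Then

$$\kappa=E|\Delta_k-\operatorname{median}(\Delta_k)|\ge\tfrac12E|\Delta_k-E\Delta_k|,\qquad|\mu\pm\kappa|\le4B.$$

The function $p\mapsto J_p(\mu+\kappa A_k)$ interpolates the concave function $J_p(\Delta_k)$ linearly at $0$, $1/2$ and $1$. It therefore lies below $J_p(\Delta_k)$. The same holds after a change of sign.

Replace the first pair by

$$q_k(x,a)=-(\mu+\kappa a)/2,\qquad q_k'(x,a)=(\mu+\kappa a)/2,$$

and multiply all pairs by $1/(2B)$. The result is a $\delta_-$-chain in $\mathcal Q$, for which we keep the same notation. At stage $k$, its two members prefer opposite treatments, each by the constant amount $\kappa/(2B)$.

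**Step 2: construct two trials.** In both trials, generate $X_j\sim P_j$ independently of the past for $j\le k$, and set $R_j=0$ for $j<k$. For $k\le j<K$, generate $X_{j+1}$ from $(X_j,A_j)$ using the coupling of Lemma A.1 for $\Delta_j$ and $Z_{j+1}$. Then $X_j\sim P_j$ at every stage. Put

$$b_j=\Delta_j-E(Z_{j+1}\mid X_j,A_j),\qquad j=k,\dots,K.$$

The lemma, applied with $Z=0$ when $j=K$, gives $\|b_j\|_2^2\le C\delta_-^2\log(eB/\delta_-)$.

In trial 0, let

$$R_j=q_j(X_j,A_j)-\bar q_{j+1}(X_{j+1})+\epsilon_j,\qquad j\ge k,$$

with independent standard normal errors. In trial 1, add $b_j$ to this reward.

Backward induction shows that, for $j\ge k$, the Q-functions are $q_j$ in trial 0 and $q_j'$ in trial 1. Indeed, in trial 1,

$$E\{R_j+\bar q_{j+1}'(X_{j+1})\mid H_j,A_j\}=q_j+b_j+E(Z_{j+1}\mid X_j,A_j)=q_j'.$$

The earlier Q-functions are constants in $[-1,1]$. Conditional Jensen's inequality gives $\|b_j\|_\psi\le4B$, and $\|\epsilon_j\|_\psi\le2$. Hence $\|R_j\|_\psi\le8B$. Both trials belong to $\mathcal P$, and they share their covariate transitions.

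**Step 3: compare the trials.** The Kullback–Leibler divergence between the laws of $n$ full trajectories is

$$\frac n2\sum_{j=k}^K\|b_j\|_2^2\le CnK\delta_-^2\log(eB/\delta_-)\le\frac12$$

when $c_0$ is small. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under a fixed regimen, $H_k$ has the same law in both trials. By (1), its two regrets sum to at least $\kappa/(2B)$. For any estimator, the two expected regrets therefore sum to at least $\kappa/(4B)$. Taking the supremum over chains gives

$$\mathcal R_n\ge\frac{\omega(\delta_-)}{16B}.\tag{A6}$$

The lower bound in Theorem 1 follows from (A4). ∎

### A.4 | Evaluating the modulus in the linear model

**Lemma A.2.** *Let $h_0:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. Suppose that, under each $P_k$ and for every affine $f$, the function $S_f(x)=P(|f|>x)$ satisfies*

$$S_f(\lambda x)\le\lambda^{-h_0(t)}S_f(x)\quad\text{whenever }\lambda\ge1,\ x>0,\ t>0,\ S_f(x)\le e^{-t}.\tag{A7}$$

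*Define $T^+$ by $\int_0^{T^+}(h_0-2)_+=K\log4$. Then $\omega(\delta)\le4K\delta e^{T^+/2}$.*

*Proof.* Take a $\delta$-chain from stage $k$. Let $M_j(t)=J_p(|\Delta_j|)/p$ with $p=e^{-t}/2$, and set $M_{K+1}=0$. By (2) and (A3),

$$J_p(|\Delta_j|)\le J_p(|Z_{j+1}|)+\delta\sqrt{2p}.$$

For $j<K$, the value of $|Z_{j+1}|$ at $x$ is at most $|(q_{j+1}'-q_{j+1})(x,a(x))|$ for a suitable treatment $a(x)$. That treatment is assigned with probability $1/2$. The variational formula for $J_p$ then gives $J_p(|Z_{j+1}|)\le2J_{p/2}(|\Delta_{j+1}|)$. Therefore, for $k\le j\le K$,

$$M_j(t)\le M_{j+1}(t+\log2)+2\delta e^{t/2}.\tag{A8}$$

If $P(|\Delta_j|>x)\le e^{-t}/2$, then (A7) applies in both arms. Averaging over the arms gives

$$P(|\Delta_j|>\lambda x)\le\lambda^{-h_0(t)}P(|\Delta_j|>x).$$

Suppose that $h_0(t)>0$. It follows that $|\Delta_j|^*(ue^{-s})\le e^{s/h_0(t)}|\Delta_j|^*(u)$ for $u\le e^{-t}/2$ and $s\ge0$. Integrating over $u$ yields

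$$M_j(t+s)\le e^{s/h_0(t)}M_j(t).\tag{A9}$$

For $j\le K$, define $t_j$ by $\int_0^{t_j}(h_0-2)_+=(K+1-j)\log4$. Then $h_0>2$ on $[t_K,\infty)$. For $j<K$, apply (A9) along increasingly fine partitions of $[t_{j+1},t_j]$, and once more at $t_j$. This gives

$$M_{j+1}(t_j+\log2)\le M_{j+1}(t_{j+1})\exp\left\{\int_{t_{j+1}}^{t_j}\frac{dt}{h_0(t)}+\frac{\log2}{h_0(t_j)}\right\}.$$

By the definition of $t_j$ and monotonicity,

$$\frac{\log2}{h_0(t_j)}=\int_{t_{j+1}}^{t_j}\frac{h_0(t)-2}{2h_0(t_j)}\,dt\le\int_{t_{j+1}}^{t_j}\left\{\frac12-\frac1{h_0(t)}\right\}dt.$$

The exponent above is thus at most $(t_j-t_{j+1})/2$. Now (A8) gives

$$e^{-t_j/2}M_j(t_j)\le e^{-t_{j+1}/2}M_{j+1}(t_{j+1})+2\delta,\qquad e^{-t_K/2}M_K(t_K)\le2\delta.$$

Summing, we obtain $E|\Delta_k|\le M_k(t_k)\le2K\delta e^{T^+/2}$. Centering at most doubles the left side. ∎

For a symmetric log-concave $\xi$, the function $-\log S$ is convex, increasing and zero at the origin. The elasticity in (3) is therefore nondecreasing, and

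$$h(t)\ge t,\qquad\frac d{dt}\log x(t)=\frac1{h(t)}.\tag{A10}$$

In particular, $T:=\log N_K\le2\sqrt K$.

**Lemma A.3.** *Suppose that $P_1=\dots=P_K$ and that $\xi=w^TX$ has a symmetric log-concave density for some unit vector $w$. Define $N_K=e^T$ by (3). Then, for $0<\delta\le1$,*

$$\omega(\delta)\ge\frac c{B^2}\min\left\{\frac{\delta\sqrt{N_K}}{1+T},\ \frac1{\log(e/\delta)}\right\}.$$

*Proof.* Define $t_j$ by $\int_0^{t_j}h=(K+1-j)\log4$, so that $t_1=T$ and $t_{K+1}=0$. By (A10), $t_j-t_{j+1}\le2$. For a small absolute constant $c_1$, set $\beta_{K+1}=0$ and

$$\beta_j=\min\left\{\frac{c_1\delta e^{t_j/2}}{B(1+T)},\ \frac1{2B\log(e/\delta)}\right\},\qquad j\le K.$$

For $j<K$, monotonicity of $h$ gives

$$\beta_j/\beta_{j+1}\le e^{(t_j-t_{j+1})/2}\le2^{1/h(t_{j+1})}.\tag{A11}$$

Take

$$q_j(x,1)=0,\qquad q_j'(x,1)=\beta_jw^Tx,\qquad q_j(x,-1)=q_j'(x,-1)=-1.$$

In law, $\Delta_j=\beta_j\xi I(A_j=1)$ and $Z_{j+1}=\max(\beta_{j+1}\xi,-1)$. We verify that these pairs form a $\delta$-chain.

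First compare $\Delta_j$ with $\beta_{j+1}\xi$. Both are symmetric, and a symmetric variable has $J_p=J_{1-p}$. It is enough to check one sign and $p\le1/2$. Writing $y=|\xi|^*$, we have

$$J_p(\Delta_j)-J_p(\beta_{j+1}\xi)\le\int_0^{\min(p,1/4)}\{\beta_jy(4u)-\beta_{j+1}y(2u)\}_+\,du.$$

If $e^{-t_{j+1}}/2\le u<1/4$, then (A10) gives $y(2u)/y(4u)\ge2^{1/h(t_{j+1})}$. By (A11), the integrand vanishes on this range. The range is empty when $j=K$.

On the remaining range, use $y(u)\le B\log(2/u)$ and the Cauchy–Schwarz inequality. The integral is at most

$$C\sqrt p\,\beta_jB(1+T)e^{-t_{j+1}/2}\le\delta\sqrt p/2$$

when $c_1$ is small. Hence $\Delta_j\preceq_{\delta/2}\beta_{j+1}\xi$.

Next, for $0<\beta\le1/\{2B\log(e/\delta)\}$, the bound $P(|\xi|>x)\le2e^{-x/B}$ gives

$$\|\max(\beta\xi,-1)-\beta\xi\|_2\le2\beta Be^{-1/(2\beta B)}\le\delta/2.$$

By (A1), $\Delta_j\preceq_\delta Z_{j+1}$ for every $j$. Finally, $E\Delta_1=0$ and $E|\Delta_1|=\beta_1E|\xi|/2\ge\beta_1/(2B)$. ∎

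### A.5 | Proof of Theorem 2

The coordinate $\xi$ has a symmetric log-concave density, because marginals preserve log-concavity. The lower bound follows from (A6), Lemma A.3 and $1+T\le3\sqrt K$.

For the upper bound, we verify (A7) with $h_0(t)=h(t-\log2)$ for $t>\log2$, and $h_0(t)=0$ otherwise. Constant $f$ and $t\le\log2$ are immediate. In the remaining cases, rotation invariance shows that $|f|$ has the law of $|a+b\xi|$ for some $a\ge0$ and $b>0$. Thus $S_f(x)=G_1+G_2$, where

$$G_1=P\{\xi>(x-a)/b\}\ \ge\ G_2=P\{\xi>(x+a)/b\}.$$

Suppose that $S_f(x)\le e^{-t}<1/2$. Then $x>a$, and both thresholds are at least $x(t-\log2)$, the quantile of $|\xi|$ at depth $t-\log 2$. By monotonicity of $h$, for almost every such $x$,

$$-xS_f'(x)\ge h_0(t)\left(\frac x{x-a}G_1+\frac x{x+a}G_2\right)\ge h_0(t)S_f(x).$$

The last step uses $aG_1/(x-a)\ge aG_2/(x+a)$. Integrating from $x$ to $\lambda x$ proves (A7).

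It remains to compare $T^+$ with $T$. Put $T_1=\max(T,4)$. Then $\int_0^{T_1}(h-2)_+\ge K\log4-2T_1$. By (A10), $h-2\ge T_1/2$ beyond $T_1$. Hence

$$T^+\le T_1+4+\log2\le T+9.$$

Lemma A.2 gives $\omega(n^{-1/2})\le CK\sqrt{N_K/n}$. Theorem 1 and the universal regret bound $2BK^2$ complete the proof. ∎

### A.6 | Proof of Theorem 3

Let $P_0$ be uniform on the convex body, and choose $\rho$ so that $\rho^{-1}\le dP_k/dP_0\le\rho$. For a nonconstant affine $f$, put $G(x)=P_0(f>x)$. By the Brunn–Minkowski inequality, $G^{1/d}$ is concave where it is positive.

Suppose that $S_f(x)\le e^{-t}$, and let $p=\rho e^{-t}<1/2$. Then $G(x)\le p$ and $G(-x)\ge1-p$. If $G(x)>0$, concavity gives

$$-(G^{1/d})'(x)\ge\frac{(1-p)^{1/d}-p^{1/d}}{2x}.$$

Consequently,

$$-xG'(x)\ge\frac d2\big\{(p^{-1}-1)^{1/d}-1\big\}G(x).$$

The same holds for $-f$. Passing from $P_0$ to $P_k$ changes densities and tail probabilities by factors of at most $\rho$. Adding the two tails and integrating proves (A7) with

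$$h_0(t)=\frac d{2\rho^2}\big\{(e^t/\rho-1)^{1/d}-1\big\}\quad\text{for }t>\log(2\rho),$$

and $h_0(t)=0$ otherwise. For this function, $e^{T^+}\le C'K^d$. Lemma A.2 and Theorem 1 give the upper bound.

For the cube, take $\xi$ to be $d^{-1/2}$ times the sum of the coordinates. Its density is symmetric and log-concave. Near the endpoint $\sqrt d$, the tail $S(x)$ is a constant multiple of $(\sqrt d-x)^d$. Thus $h(t)\asymp e^{t/d}$ for large $t$, and $N_K\asymp K^d$. Lemma A.3 and (A6) give the lower bound. ∎
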